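# GibbsBoost: Learning multisource ensembles with smooth losses at an additive cost in the number of domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many base predictors must be trained to build an ensemble whose worst-case training loss over $p$ source domains is within $\epsilon$ of the optimum. For a smooth convex loss, bounded base predictors and an exact weak learner, known methods take $O(\epsilon^{-2}\log p)$ or $O(p\,\epsilon^{-1}\log(1/\epsilon))$ rounds. We present an algorithm, GibbsBoost, that takes $O(1/\epsilon+p\log(1/\epsilon))$ rounds. The cost of robustness is thus added to the cost of single-domain boosting and does not multiply it. For the logistic and exponential losses and $2\le p\le\epsilon^{-2+c}$, with $c>0$ fixed, we prove a matching lower bound for all randomized algorithms that output a convex combination of the weak learner's answers. In the upper bound, $p$ can be replaced by the dimension of the set of target mixtures. The same method gives a conditional gradient algorithm for smooth convex optimization in which each affine constraint costs only logarithmically many additional linear minimizations.

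## 1 Introduction

In multiple-source adaptation, a predictor must be accurate on an unknown mixture of several source domains (Mansour et al., 2008). This leads to the *agnostic loss*, the largest loss over the admissible mixtures (Mohri et al., 2019). Cortes et al. (2021a) minimize it by boosting over base predictors weighted by a domain classifier. The AdaME algorithm of Yak et al. (2022) adds a learned gate and complexity penalties, and trains new neural networks in each round. The number of rounds governs both the training cost and the size of the model, and Yak et al. give no bound on it. This paper asks how many rounds the agnostic loss requires.

For one domain and a smooth loss, the answer is $\Theta(1/\epsilon)$, attained by the conditional gradient (Frank–Wolfe) method (Jaggi, 2013; Lan, 2013). A maximum over domains is not smooth, and two remedies are known. The first smooths the maximum (Nesterov, 2005; Lan, 2013) and takes $O(\epsilon^{-2}\log p)$ rounds. Primal-dual methods for constrained problems have the same $\epsilon^{-2}$ dependence (Lan et al., 2020). The second makes $O(1/\epsilon)$ calls to a stronger oracle that minimizes a maximum of $p$ affine functions (Vladarean et al., 2023). Implementing that oracle by cutting planes multiplies the number of rounds by $p\log(1/\epsilon)$.

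Cutting planes on a small block of variables have also been combined with gradient methods (Xu, 2020; Fomin and Gasnikov, 2026), and Mazanti et al. (2024) derive a nonsmooth Frank–Wolfe method from a dual cutting-plane view. Our algorithm borrows two older ideas. One is to query at the mean of a log-concave distribution (Grünbaum, 1960; Bertsimas and Vempala, 2004; Gilad-Bachrach et al., 2004). The other is to anneal a Gibbs distribution (Kalai and Vempala, 2006). The difficulty here is that the query is a high-dimensional, nonlinear function of the mixture weights, so its law is not log-concave. We show that each of its relevant projections becomes nearly log-concave once a little Gaussian noise is added.

We obtain three results for smooth convex losses.

1. The agnostic loss can be minimized in $O(1/\epsilon+r\log(1/\epsilon))$ rounds, where $r\le p$ is the dimension of the set of target mixtures. To our knowledge, this is the first bound in which the two costs add.
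2. The bound extends, with one more term, to domains that are only close to an $r$-dimensional family.
3. For the logistic and exponential losses, the bound is optimal up to a constant factor when $2\le p\le\epsilon^{-2+c}$, among algorithms that output a convex combination of the predictors they have trained.

## 2 Our approach

### 2.1 Learning scenario

The learner has a pooled sample $(x_1,y_1),\dots,(x_m,y_m)$ with $y_i\in\{-1,+1\}$. Domain $k\in[p]$, $p\ge2$, is a distribution $\mathcal D_k$ over $[m]$. It may be the empirical distribution of the $k$-th source, an overlapping subpopulation, or a soft reweighting derived from a domain classifier (Cortes et al., 2021b).

Let $\mathcal J$ be a family of base predictors with values in $[-1,1]$. In the setting of Yak et al. (2022), these are products of a gate and an expert. The gate may be fixed or chosen by the weak learner along with the expert. Each $h\in\mathcal J$ has complexity penalties $R_k(h)\in[0,R]$. An *ensemble* is a convex combination $f=\sum_j\alpha_jh_j$, and its objective is

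$$
F_k(f)=\sum_{i=1}^m\mathcal D_k(i)\,\Phi(-y_if(x_i))+\sum_j\alpha_jR_k(h_j),
\qquad
F(f)=\max_{\lambda\in\Lambda}\sum_{k=1}^p\lambda_kF_k(f). \tag{1}
$$

Here $\Lambda$ is a nonempty closed convex subset of the simplex $\Delta$. We write $F^*$ for the infimum of $F$ over ensembles.

We assume that on $[-1,1]$ the loss $\Phi$ is convex, $|\Phi'|\le L$, and $\Phi'$ is $\beta$-Lipschitz, with $L,\beta>0$. We set $B=2L+R$.

The learner accesses $\mathcal J$ only through a *$\delta$-approximate weak learner*. Given $\omega\in\mathbb R^m$ and $\bar\lambda\in\Delta$, it returns a predictor $h\in\mathcal J$ that minimizes

$$
\sum_i\omega_ih(x_i)+\sum_k\bar\lambda_kR_k(h)
$$

up to an additive error $\delta\ge0$. It is *exact* if $\delta=0$. One call is one round. Our queries satisfy $\|\omega\|_1\le L$, and for increasing $\Phi$ they are penalized weighted classification problems.

### 2.2 Guarantees

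The constants hidden by $O(\cdot)$ in the theorems are universal.

**Theorem 1.** *Let $\Lambda$ have affine dimension at most $r$, where $r\ge1$, and let $0<\epsilon\le B$. After*

$$
T=O\Big(\frac{\beta}{\epsilon}+r\log\frac{2B}{\epsilon}\Big)
$$

*calls to a $\delta$-approximate weak learner, GibbsBoost returns an ensemble $f$ with $F(f)\le F^*+\delta+\epsilon$.*

The bound does not depend on the sample size or on $\mathcal J$, and it depends on $p$ only through $r$. Up to about $1/(\epsilon\log(1/\epsilon))$ domains can therefore be handled with the same order of rounds as one domain.

The next result shows that overlap between domains lowers the cost further.

**Theorem 2.** *Let $\Lambda=\Delta$, let the penalties be independent of $k$, and let $0<\epsilon\le B$. Suppose we are given vectors $P_1,\dots,P_p\in\mathbb R^m$ in an affine subspace of dimension $r\ge1$, with $\|\mathcal D_k-P_k\|_1\le\eta$ for all $k$. Then an ensemble with $F(f)\le F^*+\delta+\epsilon$ can be found with*

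$$
T=O\Big(\frac{\beta}{\epsilon}+r\log\frac{2B}{\epsilon}+\frac{L^2\eta^2\log p}{\epsilon^2}\Big)
$$

*calls to a $\delta$-approximate weak learner.*

The following lower bounds apply in particular to the logistic and exponential losses.

**Theorem 3.** *Assume also that $\Phi',\Phi''\ge\kappa>0$ on $[-1,1]$. There is $c_\Phi>0$ such that the following holds for all $p\ge2$ and $0<\epsilon\le c_\Phi$. Consider a randomized algorithm that makes at most $T$ calls to an exact weak learner and outputs a convex combination of the answers. Suppose that it achieves $F(f)\le F^*+\epsilon$ with probability at least $1/2$ on every instance with $p$ domains, $\Lambda=\Delta$ and no penalties. Then*

$$
T\ge c_\Phi\Big(\frac1\epsilon+p'\log\Big(2+\frac1{p'\epsilon^2}\Big)\Big),
\qquad p'=\min\{p,\epsilon^{-2}\}.
$$

*If it is only required to succeed when all domains are within $\ell_1$ distance $\eta\le1$ of a single distribution, then still $T\ge c_\Phi\min\{p,\eta^2/\epsilon^2\}$.*

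For these losses, the optimal number of rounds is thus $\Theta(1/\epsilon+p\log(1/\epsilon))$ when $p\le\epsilon^{-2+c}$. For all $p$, it is $1/\epsilon+\min\{p,\epsilon^{-2}\}$ up to logarithmic factors. Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

### 2.3 Ensemble learning as a saddle-point problem

The upper bounds follow from a more general statement. Let $K\subset\mathbb R^n$ be compact and convex. Let $\Lambda$ be any nonempty compact convex set of affine dimension at most $r$, where $r\ge1$. Consider a function $F\colon\mathbb R^n\times\Lambda\to\mathbb R$ and write $F(f)=\max_{\lambda\in\Lambda}F(f,\lambda)$. Gradients are taken with respect to $f$. We make three assumptions, with $B,C>0$.

- **(A1)** $F$ is convex and differentiable in $f$, and concave and upper semicontinuous in $\lambda$.
- **(A2)** For all $f\in K$, $d\in K-K$, $\lambda\in\Lambda$ and $\theta\in\mathbb R$,
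$$F(f+\theta d,\lambda)\le F(f,\lambda)+\theta\langle\nabla F(f,\lambda),d\rangle+C\theta^2/2 .$$
- **(A3)** The values of $F$ on $K\times\Lambda$ lie in an interval of length $B$.

No smoothness in $\lambda$ is required.

**Theorem 4.** *Assume (A1)–(A3), and fix $f^*\in K$, $\delta\ge0$ and $0<\epsilon\le B$. Suppose that each query $w$ is answered by a point $h\in K$ with $\langle w,h\rangle\le\langle w,f^*\rangle+\delta$. After $O(C/\epsilon+r\log(2B/\epsilon))$ queries, GibbsBoost returns a convex combination $f$ of the answers with $F(f)\le F(f^*)+\delta+\epsilon$.*

The proof is in Appendix A. Since $B$ appears only inside the logarithm, affine constraints can be enforced to high precision.

**Corollary 5.** *Let $F_0\colon\mathbb R^n\to\mathbb R$ be convex and differentiable and satisfy (A2) and (A3). Let $g_1,\dots,g_r$ be affine with $|g_k|\le1$ on $K$, and suppose that $v=\min\{F_0(f):f\in K,\ g_k(f)\le0\text{ for all }k\}$ is finite. For $0<\epsilon\le B$ and $0<\zeta\le1$, a point $f\in K$ with $F_0(f)\le v+\epsilon$ and $\max_kg_k(f)\le\zeta$ can be found with*

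$$O\Big(\frac C\epsilon+r\log\frac{2B}{\epsilon\zeta}\Big)$$

*exact linear minimizations over $K$.*

### 2.4 Gibbs-weighted ensemble learning

It is not enough to train on the currently worst domain. Take two domains with one positive example each, and base predictors with values $(1,-1)$, $(-1,1)$ and $(1/2,1/2)$. An exact weak learner run on a single domain never returns the third predictor, without which no ensemble has positive margin on both domains.

GibbsBoost instead considers the best current ensemble for every mixture. Let $K_t$ be the convex hull of the answers $h_0,\dots,h_t$, and define

$$
G_t(\lambda)=\min_{f\in K_t}F(f,\lambda),\qquad
w_t(\lambda)=\nabla F(f_\lambda,\lambda),\qquad
M_t=\max_{\lambda\in\Lambda}G_t(\lambda),
$$

where $f_\lambda$ attains the minimum. Only the action of $w_t(\lambda)$ on $K-K$ matters. The function $G_t$ is concave, and $G_{t+1}\le G_t$. By the minimax theorem (Sion, 1958), $M_t=\min_{f\in K_t}F(f)$.

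Let $\mu$ be the uniform distribution on $\Lambda$ within its affine hull. For a temperature $\tau>0$, define

$$
\pi_{t,\tau}(d\lambda)=\frac{e^{G_t(\lambda)/\tau}}{Z_t(\tau)}\,\mu(d\lambda),
\qquad
Z_t(\tau)=\int e^{G_t/\tau}\,d\mu .
$$

This distribution favors the mixtures that remain hard after the ensemble has been refitted for them. The next query is the mean of $w_t(\lambda)$ under $\pi_{t,\tau}$. The key lemma says that this mean is an approximate centerpoint, with an error that does not depend on $n$ or $r$.

**Lemma 1.** *For $d\in K-K$, let $Y(\lambda)=\langle w_t(\lambda),d\rangle$. Let $\bar Y$ and $\sigma$ be its mean and standard deviation under $\pi_{t,\tau}$. Then*

$$
\pi_{t,\tau}\Big(Y\ge\bar Y+\frac{\sigma}{20}-15\sqrt{C\tau}\Big)\ge0.19 .
$$

Consequently, as long as the ensemble is far from optimal, one new predictor improves a constant fraction of the hard mixtures at once.

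### 2.5 Algorithm

Figure 1 gives the pseudocode. The parameter $\gamma$ is the current accuracy, and it is halved when a new predictor helps too few mixtures. A *stage* is a maximal run of rounds with the same $\gamma$.

```
GibbsBoost(T)
1  h_0 ← any answer of WeakLearner;  γ ← B/2
2  for t ← 0 to T−1 do
3      τ ← min{ γ²/(3600 C), γ/(32 r) }
4      w̄ ← estimate of the mean of w_t(λ) under π_{t,τ}
5      h_{t+1} ← WeakLearner(w̄)
6      q̂ ← estimate of q = π_{t,τ}( G_{t+1} ≤ G_t − τ )
7      if q̂ < 1/10 then γ ← γ/2
8  return a minimizer of F over K_T
```

Figure 1: The GibbsBoost algorithm.

Throughout, we require the estimates in lines 4 and 6 to satisfy

$$
|\langle\bar w-\mathbb E w_t,d\rangle|\le\tfrac1{20}\operatorname{sd}\big(\langle w_t,d\rangle\big)\ \text{ for all }d\in K-K,
\qquad
|\hat q-q|\le\tfrac1{20}. \tag{2}
$$

The exact values satisfy (2) and need no calls to the weak learner. Sampling gives an efficient implementation.

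**Proposition 6.** *In Theorem 1, let $\Lambda=\Delta$, $r=p-1$ and $\xi\in(0,1)$. There is a randomized implementation with the same bound on the number of calls that succeeds with probability at least $1-\xi$. Its remaining work consists of $\operatorname{poly}(m,p,\beta/\epsilon,B/\epsilon,1/\xi)$ real arithmetic operations and convex programs over the weights of the predictors already found.*

## 3 Comparison with earlier bounds

Table 1 compares the methods for a fixed smooth loss, bounded penalties and an exact weak learner. The improvement is largest when $p$ is of order $1/\epsilon$, where it is nearly quadratic.

Table 1: Order of the number of rounds needed to minimize the agnostic loss over $p$ domains.

| Method | Rounds | At $p=1/\epsilon$ |
|---|---|---|
| Smoothing (Lan, 2013) | $\epsilon^{-2}\log p$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| Vladarean et al. (2023) with cutting planes | $p\,\epsilon^{-1}\log(1/\epsilon)$ | $\epsilon^{-2}\log(1/\epsilon)$ |
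| GibbsBoost | $\epsilon^{-1}+p\log(1/\epsilon)$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| Lower bound (Theorem 3, $p\le\epsilon^{-2+c}$) | $\epsilon^{-1}+p\log(1/\epsilon)$ | $\epsilon^{-1}\log(1/\epsilon)$ |

For affine constraints, the method of Lan et al. (2020) uses $O(\epsilon^{-2})$ linear minimizations to bring both the suboptimality and the violation below $\epsilon$. Corollary 5 improves on this whenever $r\log(1/\epsilon)=o(\epsilon^{-2})$.

## 4 Conclusions

For smooth convex losses, protecting an ensemble against an $r$-dimensional set of target mixtures adds only $O(r\log(1/\epsilon))$ rounds to the $O(1/\epsilon)$ of single-domain boosting. For the logistic and exponential losses, both terms are necessary when $p\le\epsilon^{-2+c}$. For larger $p$, our bounds leave a logarithmic gap. The guarantees concern the training objective (1) and do not cover the retraining of a shared gate between rounds. The constants are large and the sampling step is costly, and we have run no experiments. It remains open whether a simple deterministic update attains the same number of rounds.

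## A Proof of Theorem 4

We use two known facts. First, marginals of log-concave densities are log-concave (Prékopa, 1973). Second, if a real random variable $X$ has a log-concave density and standard deviation $s$, then $\Pr(X\ge\mathbb EX)\ge1/e$ and the density is at most $1/s$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Hence

$$
\Pr(X\ge\mathbb EX+us)\ge1/e-u\qquad\text{for all }u\ge0. \tag{3}
$$

When $t$ and $\tau$ are fixed, we drop them from the notation.

**Proof of Lemma 1.** Define

$$G(\lambda,\theta)=\min_{f\in K_t}F(f+\theta d,\lambda).$$

This function is concave in $\lambda$ for each $\theta\in\mathbb R$, and it satisfies

$$
G(\lambda)+\theta Y(\lambda)\ \le\ G(\lambda,\theta)\ \le\ G(\lambda)+\theta Y(\lambda)+C\theta^2/2. \tag{4}
$$

The upper bound is (A2) at $f_\lambda$. For the lower bound, convexity gives

$$F(f+\theta d,\lambda)\ge G(\lambda)+\langle w(\lambda),f-f_\lambda\rangle+\theta Y(\lambda),$$

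and the middle term is nonnegative for $f\in K_t$ by the optimality of $f_\lambda$.

By (4), $Y(\lambda)$ is the derivative of $G(\lambda,\cdot)$ at $0$. It is therefore measurable and independent of the choice of $f_\lambda$. It is also bounded, since (A1)–(A3) give $|\langle\nabla F(f,\lambda),f'-f\rangle|\le B+C/2$ for $f,f'\in K$.

Now set

$$
W(\lambda,y)=\sup_{\theta\in\mathbb R}\big\{\theta y-G(\lambda,\theta)-25C\theta^2\big\}.
$$

As a supremum of convex functions, $W$ is jointly convex in $(\lambda,y)$. Substituting (4) and maximizing over $\theta$ gives

$$
e^{G(\lambda)/\tau}\,e^{-\frac{(y-Y(\lambda))^2}{100C\tau}}
\ \le\ e^{-W(\lambda,y)/\tau}\ \le\
e^{G(\lambda)/\tau}\,e^{-\frac{(y-Y(\lambda))^2}{102C\tau}}. \tag{5}
$$

Normalize the three functions in (5) to probability densities on $\Lambda\times\mathbb R$. Denote their $y$-marginals, from left to right, by $Q_-$, $P$ and $Q_+$. Then $P$ is log-concave. The laws $Q_-$ and $Q_+$ are those of $Y(\lambda)$, with $\lambda\sim\pi$, plus independent centered Gaussian noise of variance $50C\tau$ and $51C\tau$ respectively. The integrals of the two outer functions in (5) have ratio $\rho=\sqrt{51/50}\le1.01$, so

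$$
Q_-\le\rho P,\qquad P\le\rho Q_+. \tag{6}
$$

Let $\bar y$ and $s$ be the mean and standard deviation of $P$. The density $\varphi=dQ_-/dP$ takes values in $[0,\rho]$ and has $P$-mean $1$, so its variance is at most $\rho-1$. Since $Q_-$ has mean $\bar Y$, the Cauchy–Schwarz inequality gives

$$
|\bar Y-\bar y|=|\operatorname{Cov}_P(\varphi,y)|\le s\sqrt{\rho-1}\le0.1\,s .
$$

Moreover, $\sigma^2\le\mathbb E_{Q_-}(y-\bar y)^2\le\rho s^2$. Thus $\bar Y+\sigma/20\le\bar y+0.151\,s$. By (3) and (6),

$$
Q_+\big(y\ge\bar Y+\sigma/20\big)\ge\frac{1/e-0.151}{1.01}\ge0.214 .
$$

The noise in $Q_+$ exceeds $15\sqrt{C\tau}$, which is more than two standard deviations, with probability at most $0.023$. Subtracting this probability proves the lemma. ∎

The next lemma is a standard scaling argument. Write

$$I_t(\tau)=\log\int e^{(G_t-M_t)/\tau}\,d\mu\le0,$$

so that $\log Z_t(\tau)=M_t/\tau+I_t(\tau)$.

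**Lemma 2.** *We have $\pi_{t,\tau}(G_t<M_t-8r\tau)\le0.04$. If $r\tau\le B$, then $I_t(\tau)\ge-r-r\log\frac{B}{r\tau}$.*

*Proof.* The function $\Gamma=M-G$ is convex, takes values in $[0,B]$, and vanishes at some $\lambda^\circ\in\Lambda$. For $u\in(0,1]$, the map $\lambda\mapsto\lambda^\circ+u(\lambda-\lambda^\circ)$ sends $\Lambda$ into itself and has Jacobian at least $u^r$. The value of $\Gamma$ at the image of $\lambda$ is at most $u\Gamma(\lambda)$. Hence

$$
\int e^{-\Gamma/\tau}\,d\mu\ \ge\ u^r\int e^{-u\Gamma/\tau}\,d\mu .
$$

Taking $u=1/2$ gives $\mathbb E_\pi e^{\Gamma/(2\tau)}\le2^r$. By Markov's inequality, $\pi(\Gamma>8r\tau)\le(2e^{-4})^r\le0.04$. Taking $u=r\tau/B$ gives the second claim. ∎

Let $V=F(f^*)+\delta$.

**Lemma 3.** *Consider round $t$, with parameters $\gamma$ and $\tau$. If $\hat q<1/10$, then $M_t\le V+\gamma$. Otherwise, $\log Z_{t+1}(\tau)\le\log Z_t(\tau)-1/32$.*

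*Proof.* If $\hat q\ge1/10$, then $q\ge1/20$ by (2). Since $G_{t+1}\le G_t$ everywhere,

$$Z_{t+1}(\tau)/Z_t(\tau)\le1-q(1-1/e)\le1-1/32 .$$

For the other claim, suppose that $M_t>V+\gamma$. We show that $q\ge0.15$, which forces $\hat q\ge1/10$.

Let $h=h_{t+1}$ and $d=f^*-h$. Both (2) and Lemma 1 hold for every direction, so they apply to this $d$. The weak learner guarantees $\langle\bar w,d\rangle\ge-\delta$, and (2) then gives $\bar Y+\sigma/20\ge-\delta$. The choice of $\tau$ ensures that $15\sqrt{C\tau}\le\gamma/4$ and $8r\tau\le\gamma/4$. By Lemmas 1 and 2, with $\pi$-probability at least $0.15$,

$$
Y(\lambda)\ge-\delta-\gamma/4\qquad\text{and}\qquad G_t(\lambda)\ge M_t-\gamma/4 .
$$

For such $\lambda$, convexity gives

$$
\begin{aligned}
\langle w(\lambda),f_\lambda-h\rangle
&=\langle w(\lambda),f_\lambda-f^*\rangle+Y(\lambda)\\
&\ge G_t(\lambda)-F(f^*,\lambda)+Y(\lambda)\\
&\ge M_t-V-\gamma/2\ >\ \gamma/2 .
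\end{aligned}
$$

Take $\theta=4\tau/\gamma\le1$. The point $f_\lambda+\theta(h-f_\lambda)$ lies in $K_{t+1}$, so (A2) yields

$$
G_{t+1}(\lambda)\le G_t(\lambda)-2\tau+8C\tau^2/\gamma^2\le G_t(\lambda)-\tau .
$$

Thus $q\ge0.15$. ∎

**Proof of Theorem 4.** The output has objective value $M_T$. We suppose that $M_T>V+\epsilon$ and bound $T$.

Let $\gamma_j=2^{-j}B$, and let $\tau_j$ be the corresponding temperature. Let $J$ be the number of stages, and let stage $j$ consist of the rounds $t_{j-1}\le t<t_j$, with $t_0=0$ and $t_J=T$.

For every $j\le J$ we have $M_{t_{j-1}}\le V+2\gamma_j$. This follows from (A3) for $j=1$, and from Lemma 3 for $j>1$. Since $M_t$ is nonincreasing, we also have $M_{t_j}>V+\epsilon$. In particular $\gamma_J>\epsilon/2$, so

$$J\le\log_2(2B/\epsilon),\qquad \sum_{j\le J}1/\gamma_j\le4/\epsilon .$$

By Lemma 3, each round of stage $j$, except possibly the last, decreases $\log Z_t(\tau_j)$ by at least $1/32$. No round increases it. Therefore

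$$
\frac{t_j-t_{j-1}-1}{32}\le\frac{2\gamma_j}{\tau_j}+I_{t_{j-1}}(\tau_j)-I_{t_j}(\tau_j).
$$

Because $G_t-M_t\le0$, lowering the temperature cannot increase $I_t$. Hence $I_{t_j}(\tau_{j+1})\le I_{t_j}(\tau_j)$, and the terms in $I$ telescope when we sum over $j$. With $I_0\le0$ and Lemma 2, this gives

$$
\frac{T-J}{32}\le\sum_{j\le J}\frac{2\gamma_j}{\tau_j}+r+r\log\frac{B}{r\tau_J}.
$$

Since $\gamma_j/\tau_j\le3600C/\gamma_j+32r$, the sum is $O(C/\epsilon+rJ)$. Finally, using $\log z\le z$,

$$
r\log\frac B{r\tau_J}
=r\log\frac B{\gamma_J}+r\log\max\Big\{32,\frac{3600C}{r\gamma_J}\Big\}
\le r\log\frac{64B}{\epsilon}+\frac{7200C}{\epsilon}.
$$

Thus $T=O(C/\epsilon+r\log(2B/\epsilon))$. For every larger $T$, we have $M_T\le V+\epsilon$. ∎

## B Proofs of the other upper bounds

**Proof of Theorem 1.** Extend $\Phi$ outside $[-1,1]$ by its tangent lines. The extension is convex, and its derivative is $\beta$-Lipschitz on $\mathbb R$. Encode $h\in\mathcal J$ by the vector

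$$(h(x_1),\dots,h(x_m),R_1(h),\dots,R_p(h)),$$

and let $K$ be the closed convex hull of these vectors. Each $F_k$ becomes a convex function on $\mathbb R^{m+p}$ that is linear in the last $p$ coordinates.

The function $F(f,\lambda)=\sum_k\lambda_kF_k(f)$ satisfies (A1), and it satisfies (A3) with $B=2L+R$. The first $m$ coordinates of any $d\in K-K$ are at most $2$ in absolute value, so (A2) holds with $C=4\beta$.

An average of gradients has the form $(\omega,\bar\lambda)$ with $\|\omega\|_1\le L$ and $\bar\lambda\in\Delta$. The weak learner therefore meets the condition of Theorem 4 for a minimizer $f^*$ of $F$ over $K$, and $F(f^*)=F^*$. ∎

**Proof of Theorem 2.** We keep the same encoding and apply entropic smoothing only in the directions that the vectors $P_k$ do not capture. Let $H$ be the Shannon entropy and let $a=\epsilon/(2\log p)$. For $\nu\in\tilde\Lambda=\operatorname{conv}\{P_1,\dots,P_p\}$, define

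$$
\tilde F(f,\nu)=\max\Big\{F(f,\lambda)+aH(\lambda)\ :\ \lambda\in\Delta,\ \sum_k\lambda_kP_k=\nu\Big\}.
$$

This function is convex in $f$, and concave and upper semicontinuous in $\nu$. The maximizer $\lambda$ is unique, so Danskin's theorem gives $\nabla\tilde F(f,\nu)=\nabla F(f,\lambda)$. Thus (A1) holds, and (A3) holds with $B+\epsilon/2$.

To check (A2), fix $f\in K$, $d\in K-K$ and $\nu$, with maximizer $\lambda$. Let $\lambda'$ be any feasible point and let $z=\|\lambda'-\lambda\|_1$. The entropy is $1$-strongly concave for the $\ell_1$ norm, so

$$F(f,\lambda')+aH(\lambda')\le\tilde F(f,\nu)-az^2/2 .$$

The vector $\sum_k(\lambda'_k-\lambda_k)\mathcal D_k$ equals $\sum_k(\lambda'_k-\lambda_k)(\mathcal D_k-P_k)$, so its $\ell_1$ norm is at most $\eta z$. Since the penalties do not depend on $k$,

$$|\langle\nabla F(f,\lambda')-\nabla F(f,\lambda),d\rangle|\le2L\eta z .$$

Applying (A2) to $F(\cdot,\lambda')$ and maximizing over $\lambda'$ gives

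$$
\tilde F(f+\theta d,\nu)\le\tilde F(f,\nu)+\theta\langle\nabla\tilde F(f,\nu),d\rangle+2\beta\theta^2+\max_{z\ge0}\big(2L\eta|\theta|z-az^2/2\big).
$$

The last term equals $2L^2\eta^2\theta^2/a$. So $\tilde F$ satisfies (A2) with $C=4\beta+8L^2\eta^2(\log p)/\epsilon$.

Finally, $F(f)\le\max_\nu\tilde F(f,\nu)\le F(f)+\epsilon/2$. Applying Theorem 4 to $\tilde F$ and $\tilde\Lambda$ with accuracy $\epsilon/2$ completes the proof. ∎

**Proof of Corollary 5.** Take $\Lambda=\{\lambda\in\mathbb R^r_+:\sum_k\lambda_k\le1\}$ and

$$F(f,\lambda)=F_0(f)+\frac{2B}{\zeta}\sum_k\lambda_kg_k(f).$$

The constant $C$ is unchanged, and the range is at most $5B/\zeta$. Theorem 4, with $f^*$ a constrained minimizer, gives

$$F_0(f)+\frac{2B}\zeta\max\{0,g_1(f),\dots,g_r(f)\}\le v+\epsilon .$$

Since $v+\epsilon-F_0(f)\le2B$, both conclusions follow. ∎

**Proof of Proposition 6.** Let $n=m+p$, and let $\bar w$ be the average of $w_t$ over $N$ independent draws from $\pi_{t,\tau}$. If $\Sigma$ is the covariance matrix of $w_t$ and $\Sigma^+$ is its pseudo-inverse, then

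$$\mathbb E\,(\bar w-\mathbb Ew_t)^\top\Sigma^+(\bar w-\mathbb Ew_t)\le n/N .$$

By the Markov and Cauchy–Schwarz inequalities, the first condition of (2) fails with probability at most $400n/N$. Estimate $q$ from $N$ fresh draws. By Chebyshev's inequality, the second condition fails with probability at most $100/N$. With $N=\lceil1000nT/\xi\rceil$, the total failure probability is at most $\xi/2$.

By Lemma 3, we may stop as soon as a stage with $\gamma\le\epsilon$ ends. Thus $B/\tau$ stays polynomially bounded. The density of $\pi_{t,\tau}$ is log-concave on the simplex, and its logarithm varies by at most $B/\tau$. Such a density can be sampled within total variation distance $\xi'$ using $\operatorname{poly}(p,B/\tau,1/\xi')$ evaluations and arithmetic operations (Lovász and Vempala, 2007). Taking $\xi'=\xi/(4NT)$ adds at most $\xi/2$ to the failure probability. Each evaluation of $G_t$ or $w_t$, as well as line 8, is one convex program over the ensemble weights. ∎

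## C Proof of Theorem 3

The first construction is the usual sparsity bound (Jaggi, 2013; Lan, 2013). The second adapts to ensembles the nested intervals of Nemirovski and Yudin (1983) and their randomized analysis by Braun et al. (2017). It suffices to prove the two terms of the bound separately.

### C.1 The term $1/\epsilon$

Let all domains be uniform over $N$ points, each appearing once with each label, where $N$ is a power of two. Let $\mathcal J$ consist of the columns of an $N\times N$ Hadamard matrix. An ensemble with weights $\alpha$ has $\mathbb Ef^2=\|\alpha\|_2^2$ and $F(f)=\frac12\mathbb E[\Phi(f)+\Phi(-f)]$. Therefore

$$
\Phi(0)+\tfrac\kappa2\|\alpha\|_2^2\le F(f)\le\Phi(0)+\tfrac\beta2\|\alpha\|_2^2 .
$$

An ensemble with at most $T$ terms has $\|\alpha\|_2^2\ge1/T$, while uniform weights give $1/N$. For $N\ge2\beta T/\kappa$, the excess loss is at least $\kappa/(4T)$. Hence $T\ge\kappa/(4\epsilon)$.

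### C.2 The term in $p$

**The domains.** Let $n$ be a power of two with $2n\le p<4n$. Let $\chi_1,\dots,\chi_n$ be the rows of an $n\times n$ Hadamard matrix, and let

$$S=\{\pm\sqrt n\,\chi_j:j\in[n]\}\subset\mathbb R^n .$$

Each point of $S$, with label $+1$, is a domain, and we repeat domains to reach $p$. Then $F(f)=\Phi(-\min_{z\in S}f(z))$. The vectors $\sqrt n\,\chi_j$ are orthogonal and have norm $n$. So $\operatorname{conv}S$ contains the Euclidean ball of radius $\sqrt n$, and hence the cube $[-1,1]^n$.

**The base predictors.** Fix a depth $N\ge1$, and draw independent uniform signs $\sigma_{i,\ell}$ for $i\in[n]$ and $\ell\in[N]$. Set

$$
c_{i,\ell}=-\sum_{j<\ell}\sigma_{i,j}4^{-j},\qquad
b_\ell=\tfrac47\,8^{-\ell},\qquad
a_{i,\ell}(z)=2^{-\ell}\sigma_{i,\ell}(z_i-c_{i,\ell})+b_\ell .
$$

The family $\mathcal J$ consists of the following affine functions, each divided by $2\sqrt n$ so that it maps $S$ into $[-1,1]$:

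- the auxiliary functions $\pm z_i/2-1$;
- the functions $a_{i,\ell}$, ordered lexicographically by $(\ell,i)$;
- the constant $b_{N+1}$.

The weak learner breaks ties in the order of this list.

**The constant is needed.** Let $c^*=(c_{i,N+1})_{i\in[n]}\in[-1/3,1/3]^n$. We have $\sigma_{i,\ell}(c^*_i-c_{i,\ell})\le-\frac23\,4^{-\ell}$, so

$$a_{i,\ell}(c^*)\le\big(\tfrac47-\tfrac23\big)8^{-\ell}<0 .$$

The auxiliary functions are also negative at $c^*$. Since $c^*\in\operatorname{conv}S$, every ensemble that omits the constant is negative somewhere on $S$, and so has $F\ge\Phi(0)$. The constant alone has margin $8^{-N}/(28\sqrt n)$. A successful algorithm must therefore receive the constant from the weak learner, provided that

$$
\kappa\,8^{-N}/(28\sqrt n)>\epsilon . \tag{7}
$$

**Each call exposes at most two signs on average.** After a change of sign, a call maximizes $\sum_{z\in S}\omega_za(z)$ over the listed functions $a$. Let $s=\sum_z\omega_z$ and $v=\sum_z\omega_zz$.

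If $s\le0$, the best auxiliary function has value $\|v\|_\infty/2+|s|$. No other function does better, since each has a slope of $\ell_1$ norm at most $1/2$ and an intercept of absolute value at most $1$. The answer does not depend on the signs.

If $s>0$, the call maximizes $a(z)$ at $z=v/s$. Define

$$U_{i,\ell}=2^{-\ell}|z_i-c_{i,\ell}|+b_\ell ,$$

which depends only on the signs $\sigma_{i,j}$ with $j<\ell$. Clearly $a_{i,\ell}(z)\le U_{i,\ell}$ and $b_{N+1}<U_{i,\ell}$. Also,

$$
U_{i,\ell+1}\le2^{-\ell-1}|z_i-c_{i,\ell}|+\tfrac12\,8^{-\ell}+b_{\ell+1}\le U_{i,\ell}.
$$

We answer calls by exposing signs one at a time. Let $\ell_i$ be the first unexposed level of coordinate $i$. While unexposed signs remain, choose the coordinate with the largest $U_{i,\ell_i}$, breaking ties lexicographically by $(\ell_i,i)$, and expose $\sigma_{i,\ell_i}$. Stop if $a_{i,\ell_i}(z)=U_{i,\ell_i}$. This happens with conditional probability at least $1/2$.

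When we stop, the function just exposed is at least as large at $z$ as every unexposed function, wins any tie with one, and exceeds the constant. The weak learner's answer is then determined by the exposed signs, and it is not the constant. In particular, the unexposed signs remain independent and uniform given the history.

Each call therefore exposes at most two signs in expectation, and the constant can be returned only after all $nN$ signs have been exposed. By Markov's inequality, the success probability averaged over the signs is at most $2T/(nN)$. Hence

$$T\ge nN/4\ge pN/16 .$$

**Choice of parameters.** Let $N$ be the largest integer satisfying (7). There is $c_0>0$, depending only on $\kappa$, such that $\epsilon\sqrt p\le c_0$ implies $N\ge1$ and $N=\Omega(\log(2+1/(p\epsilon^2)))$. This proves the bound in that range. For larger $p$, use $\lfloor c_0^2/\epsilon^2\rfloor$ domains, which is at least $2$ when $c_\Phi$ is small, and repeat them. This gives $T=\Omega(\epsilon^{-2})$, which is the claimed order.

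### C.3 Nearby domains

Add to the instance of Section C.2 a point $z_0$ at which all base predictors vanish. Let $\mathcal D_0$ be the point mass at $z_0$, and replace each $\mathcal D_k$ by $(1-\eta/2)\mathcal D_0+(\eta/2)\mathcal D_k$. All domains are now within $\ell_1$ distance $\eta$ of $\mathcal D_0$. The weak learner is unchanged, and every excess loss is multiplied by $\eta/2$.

If $\epsilon/\eta$ is below a constant, Section C.2 with accuracy $2\epsilon/\eta$ gives $T=\Omega(\min\{p,\eta^2/\epsilon^2\})$. Otherwise the same bound follows from $T\ge1$. ∎
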